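# The Exact Price of Fairness at the Time of Decision

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bandit Convex Optimization, Envy-Freeness, Monotone Decisions, Markdown Pricing, Minimax Regret.

**Contributions**

1. For $N$ groups with smooth, strongly convex costs, the minimax regret under envy-freeness at the time of decision is $\Theta(N\sqrt T\log T)$.
   *Context:* Salem et al. (2021) give $\tilde O(\sqrt T)$, leaving undecided whether the constraint changes the order of the regret.
2. Markdown pricing with unknown linear demand has minimax regret $\Theta(\sqrt T\log T)$.
   *Context:* The bounds of Jia et al. (2023) do not separate this problem from unrestricted pricing.
3. For one group, we determine the trade-off between the regret when the optimum is near the initial decision and the regret when it is far away.

## Abstract

A learner is envy-free at the time of decision if no group is treated worse than any group has been treated so far, up to given slacks. Its decisions can therefore only rise. For smooth, strongly convex costs with bandit feedback, this requirement was known to cost at most logarithmic factors in regret, and it was not known to cost anything. We show that the minimax regret for $N$ groups and $T$ rounds is $\Theta(N\sqrt T\log T)$, whereas envy-freeness within each round permits $O(N\sqrt T)$. Our algorithm is fair on every sample path, and the constant in its guarantee depends on neither $N$ nor the slacks. The lower bound holds for quadratic costs. The same arguments give the exact rate $\Theta(\sqrt T\log T)$ for markdown pricing with linear demand.

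## 1 Introduction

Discounts, wages and credit limits are increasingly set by algorithms that learn by experiment. People compare what they are offered with what was offered before, so an experiment that withdraws a benefit is easily seen as unfair. A natural safeguard is to rule out such withdrawals and to limit the differences between groups. This makes every experiment permanent.

This paper determines how much regret the safeguard costs when the objective is smooth and strongly convex. Two scenarios illustrate the problem.

**Scenario 1: Discounts for Customer Segments.** A platform is learning the best discount for each of many segments. It has promised never to reduce a discount, and to keep the discounts of similar segments close. Some segments should get a large discount and others none. A trial for one segment can force permanent discounts on many others.

**Scenario 2: Markdown Pricing.** A retailer may lower a price but never raise it. The list price may already be optimal, slightly too high, or far too high. To achieve regret $R$, the retailer must detect an error of size $\theta$ within about $R/\theta^2$ rounds. This takes price variation of order $R^{-1/2}$ on that time scale. There are about $\log T$ such scales, and the variations add up because prices cannot return. If the list price was optimal, the resulting loss is of order $T\log^2T/R$. Equating this with $R$ suggests the rate that we prove.

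## 2 Related Works

**Temporal Fairness in Online Learning.** Gupta and Kamble (2021) introduced fairness relative to past decisions. Salem et al. (2021) formulated the model studied here. They give $\tilde O(\sqrt T)$ regret for smooth convex costs satisfying the Polyak–Łojasiewicz (PL) inequality, which is weaker than strong convexity. We use their idea of estimating a slope from two points played in increasing order. Without monotonicity, $\sqrt T$ is the optimal rate for one group (Kiefer and Wolfowitz, 1952; Cope, 2009).

**Monotone Bandits and Markdown Pricing.** For Lipschitz unimodal objectives, the optimal regret is $\tilde\Theta(T^{3/4})$ (Chen, 2021; Jia et al., 2021). Jia et al. (2023) classify parametric demand families by a crossing number $k$. They obtain $\Theta(\log^2T)$ for $k=0$ and $\tilde\Theta(T^{k/(k+1)})$ for $k\ge1$. These rates separate markdown from unrestricted pricing except at $k=1$, the case of linear demand. Like them, we move to the cautious end of a confidence interval. The link between price dispersion and information in our lower bound comes from Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014).

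**Order Methods and Elimination.** Our projection inequalities are elementary cases of classical comparison principles (Topkis, 1978; Bénilan and Crandall, 1991). Our nested tests follow the pattern of successive elimination (Even-Dar et al., 2006).

The new ingredients are a lower bound that adds up forced movement across time scales, and an algorithm that matches it for arbitrarily coupled groups.

## 3 Envy-Free Learning with Many Groups

### 3.1 Preliminaries

In round $t\le T$, the learner chooses $x_t\in[0,1]^N$ and observes $Y_{t,i}=f_i(x_{t,i})+\varepsilon_{t,i}$ for every group $i$. Given the past and $x_t$, each $\varepsilon_{t,i}$ is centered and 1-sub-Gaussian. The noise may be dependent across groups. The total cost is $f(x)=\sum_if_i(x_i)$.

**Assumption 1 (Regular costs).** For a known $\alpha\in(0,1]$, every $f_i$ is $\alpha$-strongly convex and has a 1-Lipschitz derivative. Moreover, $f_i'(0)\le0\le f_i'(1)$.

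The last condition says that each group's cost has a stationary point in $[0,1]$. Other smoothness and noise levels reduce to these by rescaling the costs. The horizon $T\ge3$ is known.

Norms are Euclidean. Inequalities, positive parts and the maximum $\vee$ act coordinatewise, and a scalar added to a vector is added to every coordinate.

### 3.2 Fairness at the Time of Decision

Fix known slacks $s_{ij}\in[0,\infty]$ with $s_{ii}=0$. A policy is *envy-free at the time of decision* (EFTD) if it always satisfies
$$x_{t,i}\ge x_{t',j}-s_{ij}\qquad\text{for all } i,j\text{ and }t'\le t.$$
Equivalently, $x_1\le x_2\le\cdots\le x_T$ and every $x_t$ lies in
$$\mathcal C=\{x\in\mathbb R^N:\ x_j-x_i\le s_{ij}\ \text{for all }i,j\}.$$
Let $x^*$ minimize $f$ over $\mathcal C\cap[0,1]^N$. The regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(f(x_t)-f(x^*)\big).$$

### 3.3 Algorithm for Exactly Fair Learning

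Let $\Pi$ be the Euclidean projection onto $\mathcal C$, and call $a_i(z)=z-f_i'(z)$ the *target* of group $i$ at $z$. The optimum is the fixed point of $x\mapsto\Pi(a(x))$. The algorithm always plays
$$x=(y-m)\vee r,\qquad y=\Pi(c).\tag{1}$$
We describe the components here. Appendix A gives the full procedure.

**Certified Targets.** The vector $c$ stores lower confidence bounds on the targets. The scalar margin $m$ holds decisions below $y$, which leaves room for later measurements.

**Escalating Probes.** The vector $r$ accumulates exploratory steps. To look for errors of size $\theta$, the algorithm moves every group by a small amount $\delta$, estimates the targets, and projects the estimates. Groups whose projected value is large receive a step twice as long, followed by another test with half as many samples. Only groups that pass every test have their entry of $c$ updated.

False alarms die out quickly, so each scale causes only $O(\delta)$ of unwanted movement per group in root mean square. Testing projected values prevents a false alarm in one group from dragging many others far upward.

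### 3.4 Theoretical Guarantees

We begin with fairness, which does not depend on the accuracy of any estimate.

**Theorem 1 (Fairness).** *For every sequence of observations, Algorithm 1 plays in $[0,1]^N$ and is EFTD.*

The algorithm has a parameter $\lambda\ge1$, and larger values give smaller probes. Below, $C_\alpha$ denotes a constant depending only on $\alpha$.

**Theorem 2 (Regret Bound).** *Under Assumption 1, for all $N$ and all slacks, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le C_\alpha N\sqrt T\left(\lambda+\frac{\log^2T}{\lambda}\right).$$
*In particular, $\lambda=\log T$ gives $O(N\sqrt T\log T)$. If $\min_ix_i^*\ge2T^{-1/6}$, then $\mathrm{Reg}(T)\le C_\alpha N\lambda\sqrt T$.*

*For $N=1$, these statements also hold with strong convexity replaced by convexity and the PL inequality $f'(z)^2\ge2\alpha(f(z)-\min f)$.*

The next result shows that both the rate and the trade-off in $\lambda$ are optimal.

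**Theorem 3 (Lower Bound).** *There are absolute constants $c_0>0$ and $T_0$ such that the following hold for $T\ge T_0$, independent standard Gaussian noise, and costs satisfying Assumption 1 with $f_i''=1$.*

*(a) If $s_{ij}\ge T^{-1/24}$ for all $i\ne j$, every EFTD policy has regret at least $c_0N\sqrt T\log T$ on some instance.*

*(b) Let $N=1$ and $1\le\lambda\le\log T$. If an EFTD policy has regret at most $\lambda\sqrt T$ whenever $x^*\ge2T^{-1/6}$, then it has regret at least $c_0\sqrt T\log^2T/\lambda$ on some instance.*

The minimax regret is therefore $\Theta(N\sqrt T\log T)$ for any fixed positive slacks. If only $x_t\in\mathcal C$ is required, a standard method achieves $O(N\sqrt T)$ on the same class (Lemma D.3). Appendices B and C contain the proofs.

## 4 Markdown Pricing with Linear Demand

A seller posts nonincreasing prices $p_t\in[1/2,1]$ and observes the demand $A-Bp_t$ plus independent standard Gaussian noise. The unknown parameters satisfy $B\in[2/3,2]$ and $A/(2B)\in[1/2,1]$. Regret is the expected revenue lost relative to the optimal price $A/(2B)$.

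**Theorem 4 (Markdown Pricing).** *The minimax regret of this problem is $\Theta(\sqrt T\log T)$. If prices may also rise, regret $O(\sqrt T)$ is achievable.*

The proof is in Appendix C.3.

## 5 Conclusion

Fairness toward past decisions raises the minimax regret for smooth, strongly convex costs to order $N\sqrt T\log T$. The logarithm arises because the initial decision may already be almost optimal, and it disappears when that possibility is excluded in advance. For several coupled groups, our upper bound requires strong convexity, and we make no claim under the PL inequality alone. We have not optimized the dependence on $\alpha$.

## References

- P. Bénilan and M. Crandall. Completely accretive operators. In *Semigroup Theory and Evolution Equations*, 1991.
- J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research*, 2012.
- N. Chen. Multi-armed bandit requiring monotone arm sequences. *NeurIPS*, 2021.
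- E. Cope. Regret and convergence bounds for a class of continuum-armed bandit problems. *IEEE Transactions on Automatic Control*, 2009.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- S. Gupta and V. Kamble. Individual fairness in hindsight. *JMLR*, 2021.
- S. Jia, A. Li and R. Ravi. Markdown pricing under unknown demand. Working paper, 2021.
- S. Jia, A. Li and R. Ravi. Markdown pricing under an unknown parametric demand model. arXiv:2312.15286, 2023.
- N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 2014.
- J. Kiefer and J. Wolfowitz. Stochastic estimation of the maximum of a regression function. *Annals of Mathematical Statistics*, 1952.
- J. Salem, S. Gupta and V. Kamble. Algorithmic challenges in ensuring fairness at the time of decision. arXiv:2103.09287, 2021 (revised version).
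- D. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.

# Supplementary Materials

## A Algorithm for the Multi-Group Problem

**Algorithm 1 (Escalating Probes).** Set
$$h=T^{-1/4},\qquad Q=\lceil10/\alpha\rceil,\qquad\delta=\frac{\alpha h}{8Q\sqrt\lambda},\qquad L=\lceil\log_8(1/h)\rceil,$$
$$\theta_\ell=8^\ell h,\qquad w_\ell=3\sqrt\ell\,2^{-\ell/2}\theta_\ell.$$
Initialize $c=r=0$ and $m=Q\delta\sum_{\ell=1}^L(2^{\ell+1}-1)$. The current decision is always given by (1).

For each *epoch* $\ell=L,L-1,\dots,1$, put $\theta=\theta_\ell$ and
$$z_j=(2-2^{-j})\theta,\qquad\gamma_j=4^j\delta/\theta,\qquad n_j=\lceil2^{1-j}/(\delta\theta)^2\rceil,$$
and run the following *stage* $Q$ times.

1. Set $b^0=(1,\dots,1)$.
2. For each *probe* $j=0,\dots,\ell$:
   - **Select.** If $j=0$, let $S_0=[N]$ and $p^0=(\delta,\dots,\delta)$. Otherwise let
   $$u^j=\Pi(b^j),\qquad S_j=\{i:u_i^j>z_j\},\qquad p^j=\gamma_j\min\{(u^j-z_{j-1})^+,\,2^{-j}\theta\}.$$
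   - **Measure.** Play the current decision $x$ for $n_j$ rounds. Update $r\leftarrow r+p^j$ and $m\leftarrow m-2^j\delta$. Play the new decision $x'$ for $n_j$ rounds. Call the two sample means $\bar Y$ and $\bar Y'$.
   - **Estimate.** For $i\in S_j$, set
   $$\hat a_i^j=\frac{x_i+x_i'}2-\frac{\bar Y_i'-\bar Y_i}{2^j\delta},\qquad b_i^{j+1}=\max\{c_i,\min\{b_i^j,\hat a_i^j\}\}.$$
   For $i\notin S_j$, set $b_i^{j+1}=b_i^j$.
3. **Certify.** For $i\in S_\ell$, update $c_i\leftarrow\max\{c_i,\min\{1,\hat a_i^\ell-w_\ell\}\}$.

After the last epoch, keep playing the current decision. Stop when $T$ rounds have been played.

The algorithm computes $O(\alpha^{-1}\log^2T)$ projections.

## B Proofs for the Upper Bound

If the schedule is longer than $T$ rounds, we continue it with zero noise for the purpose of analysis. Properties of $\mathcal C$ and $\Pi$ are collected in Lemma D.1.

### B.1 Basic Estimates

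**The optimum.** Each $a_i$ is nondecreasing, is $(1-\alpha)$-Lipschitz, and maps $[0,1]$ into itself. Hence $\Pi\circ a$ is a contraction of $[0,1]^N$. Its fixed point satisfies the first-order optimality condition over $\mathcal C$, so it equals $x^*$.

Write $a^*=a(x^*)$. Then $x^*=\Pi(a^*)$ and $\nabla f(x^*)=x^*-a^*\le x^*$. The coordinates of $\nabla f(x^*)$ sum to zero, because $x^*\pm1\in\mathcal C$. From here on, strong convexity is used only through
$$a_i^*-(1-\alpha)(x_i^*-z)^+\ \le\ a_i(z)\ \le\ a_i^*+(1-\alpha)(z-x_i^*)^+.\tag{2}$$

**The schedule.** We have $0\le p^j\le2^j\delta$, with $p_i^j=2^j\delta$ on $S_j$. The margin decreases to exactly zero, and $r$ never exceeds the initial margin. Using $\delta\le h/(8Q)$ and $2^{L-1}\le h^{-1/3}$,
$$m\le2^{\ell-1}h\le w_\ell\ \text{ during epoch }\ell,\qquad0\le r\le h^{2/3}=T^{-1/6}.\tag{3}$$
The sum of $\gamma_j$ over all probes with $j\ge1$ in all stages is
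$$\Gamma\le\frac{Q\delta}h\sum_{\ell\ge1}\frac43\,2^{-\ell}\le\frac\alpha6.\tag{4}$$
Since $\delta\theta_\ell\le h/10$, the number rounded up in the definition of $n_j$ is at least 1. So epoch $\ell$ lasts at most $16Q/(\delta\theta_\ell)^2$ rounds. Also, $\sum_\ell w_\ell^2/\theta_\ell^2\le18$.

**The estimates.** For $i\in S_j$, both arguments of the maximum in (1) rise by $2^j\delta$, so $x_i'-x_i=2^j\delta$. Therefore $\hat a_i^j$ is the average of $a_i$ over $[x_i,x_i']$ plus a noise term $\xi_i^j$, and
$$a_i(x_i)\le\hat a_i^j-\xi_i^j\le a_i(x_i').\tag{5}$$
Set $\xi_i^j=0$ outside $S_j$. Given the history before the probe, $\xi_i^j$ is sub-Gaussian with variance proxy $2/(n_j4^j\delta^2)\le2^{-j}\theta^2$.

Within a stage, $0\le c\le b^{j+1}\le b^j\le1$. Since $\Pi$ preserves order, the vectors $u^j$ decrease with $j$ and stay above $y$.

### B.2 Proof for Theorem 1

The quantities $c$, $r$ and $-m$ never decrease, and $\Pi$ preserves order. So the decisions never decrease. They lie in $[0,1]^N$ by (3) and $y\le1$.

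By Lemma D.1(a), $p^j/\gamma_j\in\mathcal C$ for $j\ge1$. Since $\Gamma\le1$ and $0\in\mathcal C$, the vector $r$ is a constant plus a convex combination of points of $\mathcal C$. Thus $r\in\mathcal C$. Finally, $y-m\in\mathcal C$, and $\mathcal C$ is closed under $\vee$. ∎

### B.3 Proof for Theorem 2

We measure undershoot by
$$d=(x^*-y)^+,\qquad\Phi=\langle(a^*-c)^+,d\rangle.$$
Both are nonincreasing in time, and Lemma D.1(c) gives $\|d\|^2\le\Phi$.

To measure overshoot, let $\bar x,\bar y,\bar r$ be the values at the end of the schedule, and define
$$\rho=(\bar r-x^*/2)^+,\qquad\nu=\sum_{\text{stages}}(\xi^\ell-w_\ell)^+,\qquad o=(1-\alpha)(\bar x-x^*)^++\nu.$$
By (2) and (5), every estimate satisfies $\hat a_i^j\le a_i^*+(1-\alpha)(\bar x_i-x_i^*)^++\xi_i^j$. Hence, at all times,
$$\hat a_i^j\le a_i^*+o_i+\xi_i^j,\qquad c\le a^*+o,\qquad\|(y-x^*)^+\|\le\|o\|,\tag{6}$$
where the last inequality uses Lemma D.1(c).

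**Lemma B.1 (Decomposition).** *Let $\Phi_t$ and $m_t$ be the values in round $t$. Then*
$$\frac{\mathrm{Reg}(T)}5\le\underbrace{\sum_{t\le T}\mathbb E\Phi_t}_{\text{(I)}}+\underbrace{N\sum_{t\le T}m_t^2}_{\text{(II)}}+\underbrace{T\,\mathbb E\big[\|o\|^2+\|\rho\|^2\big]}_{\text{(III)}}.$$

*Proof.* Write $x=y-m+q$, where $q=(r-y+m)^+$. By smoothness, and because $\nabla f(x^*)$ sums to zero,
$$f(x)-f(x^*)\le\langle x^*-a^*,y-x^*\rangle+\langle x^*-a^*,q\rangle+\tfrac12\|x-x^*\|^2.$$

For the first term, $y=\Pi(c)$ gives $\langle c-y,y-x^*\rangle\ge0$. Adding this quantity and using (6),
$$\langle x^*-a^*,y-x^*\rangle\le\langle c-a^*,y-x^*\rangle\le\Phi+\|o\|^2.$$

For the second term, $q_i\le(\rho_i+d_i+m-x_i^*/2)^+$. Therefore
$$(x_i^*-a_i^*)q_i\le x_i^*q_i\le\tfrac12(\rho_i+d_i+m)^2.$$

For the third term, $|x_i-x_i^*|\le d_i+m+(y_i-x_i^*)^++\rho_i$.

Together with $\|d\|^2\le\Phi$, these bounds give $f(x)-f(x^*)\le5(\Phi+Nm^2+\|o\|^2+\|\rho\|^2)$. ∎

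**Lemma B.2 (Undershoot).** *Let $\phi_\ell$ be the value of $\mathbb E\Phi$ at the start of epoch $\ell$, and let $\phi_0$ be its final value. Then $\sum_{\ell=0}^L\phi_\ell/\theta_\ell^2\le C_\alpha N$.*

*Proof.* Fix a stage of epoch $\ell$ and condition on the history before it. Let $c,y,d,\Phi$ be the values at its start and $c',\Phi'$ the values at its end. Abbreviate $\theta=\theta_\ell$, $w=w_\ell$, $b=b^\ell$ and $u=u^\ell$. Put $M=2+32/\alpha$.

Since $d$ is nonincreasing,
$$\Phi'\le\sum_i(a_i^*-c_i')^+d_i.$$
Every decision in the stage is at least $y-w$, by (3). So (2) and (5) give
$$\hat a_i^j\ge a_i^*-(1-\alpha)d_i-w-|\xi_i^j|.\tag{7}$$
We split the groups into three sets.

*Groups with a small optimum.* Let $I=\{i:x_i^*\le M\theta\}$. Lemma D.1(b), applied to $x^*=\Pi(a^*)$ with $\psi=1$, gives $\sum_Ia_i^*\le\sum_Ix_i^*$. As $d_i\le x_i^*\le M\theta$ on $I$, these groups contribute at most $M\theta\sum_Ix_i^*$.

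*Groups that pass every test.* For $i\in S_\ell\setminus I$, the certification step, (7) and $a_i^*\le1$ give
$$(a_i^*-c_i')^+\le(1-\alpha)d_i+2w+|\xi_i^\ell|.$$
Here $\mathbb E|\xi_i^\ell|\le2^{-\ell/2}\theta\le w$.

*The remaining groups.* Let $F=[N]\setminus(I\cup S_\ell)$. Put $\eta_i=\sum_j|\xi_i^j|$, so that $\mathbb E\eta_i\le4\theta$. The value $b_i$ is at least the minimum of 1 and the estimates computed for group $i$ in this stage. Hence (7) gives
$$(a_i^*-c_i')^+\le a_i^*\le(1-\alpha)d_i+w+b_i+\eta_i.$$

On $F$ we have $y_i\le u_i\le2\theta$ and $x_i^*>M\theta$. Consequently,
$$(M-2)\theta<x_i^*-u_i\le d_i\le x_i^*\le2(x_i^*-u_i).$$
Since $d$ is fixed by the conditioning,
$$\mathbb E\sum_F\eta_id_i\le4\theta\sum_id_i\mathbf 1\{d_i>(M-2)\theta\}\le\frac4{M-2}\|d\|^2.$$

Now take $\psi(v)=2v\,\mathbf 1\{v>(M-2)\theta\}$. Using $b\ge0$, then Lemma D.1(b), then $x^*-u\le d$,
$$\sum_Fb_id_i\le\sum_{u_i\le z_\ell}b_i\psi(x_i^*-u_i)\le\sum_{u_i\le z_\ell}u_i\psi(x_i^*-u_i)\le2\theta\sum_i\psi(d_i)\le\frac4{M-2}\|d\|^2.$$

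*Combining the three sets.* We have $8/(M-2)=\alpha/4$ and $3w\sum_id_i\le\frac\alpha4\|d\|^2+9Nw^2/\alpha$. With $\|d\|^2\le\Phi$, we obtain
$$\mathbb E\Phi'\le\Big(1-\frac\alpha2\Big)\Phi+J_\ell,\qquad J_\ell=\frac{9Nw_\ell^2}\alpha+M\theta_\ell\sum_ix_i^*\mathbf 1\{x_i^*\le M\theta_\ell\}.$$

For each group, the ratios $x_i^*/\theta_\ell$ that are at most $M$ form a geometric sequence, with sum at most $2M$. Therefore
$$\sum_\ell J_\ell/\theta_\ell^2\le(162/\alpha+2M^2)N.$$
Since $(1-\alpha/2)^Q\le e^{-5}<1/128$ and $\theta_\ell^2=64\theta_{\ell-1}^2$,
$$\frac{\phi_{\ell-1}}{\theta_{\ell-1}^2}\le\frac12\,\frac{\phi_\ell}{\theta_\ell^2}+64Q\,\frac{J_\ell}{\theta_\ell^2}.$$
Sum over $\ell$, and use $\phi_L\le N$ and $\theta_L\ge1$. ∎

**Lemma B.3 (Overshoot).** *We have $\mathbb E[\|o\|^2+\|\rho\|^2]\le C_\alpha N(h^2+L^2\delta^2)$. If $\min_ix_i^*\ge2T^{-1/6}$, the term $L^2\delta^2$ can be dropped.*

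*Proof.* We have $(\bar x-x^*)^+\le(\bar y-x^*)^++\rho$. By (6), $\|o\|\le(1-\alpha)(\|o\|+\|\rho\|)+\|\nu\|$, so
$$\alpha\|o\|\le\|\rho\|+\|\nu\|.\tag{8}$$
Lemma D.2 and Minkowski's inequality give
$$\big(\mathbb E\|\nu\|^2\big)^{1/2}\le Q\sqrt{2N}\,h\sum_{\ell\ge1}\big(\sqrt{32}\,e^{-9/4}\big)^\ell=O(Qh\sqrt N).\tag{9}$$
If $\min_ix_i^*\ge2T^{-1/6}$, then $\rho=0$ by (3). This proves the second claim.

In general, consider a probe with $j\ge1$ and put $e^j=(u^j-x^*-z_{j-1})^+$. Suppose $e_i^j>0$. Then $i\in S_{j-1}$: this is automatic for $j=1$, and otherwise follows from $u_i^{j-1}\ge u_i^j>z_{j-1}$. By (6),
$$b_i^j\le\max\{c_i,\hat a_i^{j-1}\}\le a_i^*+o_i+(\xi_i^{j-1})^+.$$
Since $z_{j-1}\ge\theta$, Lemma D.1(c) yields
$$\|e^j\|\le\|o\|+\|(\xi^{j-1}-\theta)^+\|.$$

Also, $p^j\le\gamma_j(x^*+e^j)$. Summing over all probes of all $QL$ stages gives $\bar r\le QL\delta+\Gamma x^*+\sum\gamma_je^j$. By (4),
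$$\|\rho\|\le QL\delta\sqrt N+\frac\alpha6\|o\|+X,\qquad X=\sum_{\text{stages}}\sum_{j\ge1}\gamma_j\|(\xi^{j-1}-\theta)^+\|.$$
Substituting (8),
$$\tfrac56\|\rho\|\le QL\delta\sqrt N+\tfrac16\|\nu\|+X.$$
Finally, Lemma D.2 gives
$$(\mathbb EX^2)^{1/2}\le QL\delta\sqrt{2N}\sum_{j\ge1}4^j\exp(-2^{j-3})=O(QL\delta\sqrt N).$$
With (9), this bounds $\mathbb E\|\rho\|^2$. Then (8) bounds $\mathbb E\|o\|^2$. ∎

**Combining the terms.** The bound on the epoch lengths, (3) and Lemma B.2 give
$$\text{(I)}+\text{(II)}\le\frac{16Q}{\delta^2}\sum_{\ell=1}^L\frac{\phi_\ell+Nw_\ell^2}{\theta_\ell^2}+T\phi_0\le C_\alpha N(\delta^{-2}+Th^2).$$
Lemma B.3 gives $\text{(III)}\le C_\alpha NT(h^2+L^2\delta^2)$, without the last term when $\min_ix_i^*\ge2T^{-1/6}$. Both regret bounds now follow from
$$\delta^{-2}\le C_\alpha\lambda\sqrt T,\qquad Th^2=\sqrt T,\qquad TL^2\delta^2=O(\sqrt T\log^2T/\lambda).$$

**One group under the PL inequality.** Here $\Pi$ is the identity. Let $[x^-,x^+]$ be the set of minimizers, and let $\operatorname{dist}(z)$ be the distance to it. Outside this set, $\sqrt{f-\min f}$ has slope at least $\sqrt{\alpha/2}$ in absolute value. So $f(z)-\min f\ge\frac\alpha2\operatorname{dist}(z)^2$, and the PL inequality gives $|f'(z)|\ge\alpha\operatorname{dist}(z)$.

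The left inequality of (2) therefore holds with $x^*=a^*=x^-$, and the right one holds with $x^*=a^*=x^+$. Lemma B.2 uses only the left inequality. Inequality (6) and Lemma B.3 use only the right one. Define $d,\Phi$ using $x^-$ and $o,\rho$ using $x^+$. The regret in a round is at most $\frac12\operatorname{dist}(x)^2\le\Phi+m^2+o^2+\rho^2$, which replaces Lemma B.1. ∎

## C Proofs for the Lower Bounds

### C.1 Forced Movement

Consider the following problem with parameters $(\mu,\theta)$. A possibly randomized policy chooses nondecreasing $x_t\in[0,1]$ and observes
$$Y_t=\mu+\theta g(x_t)+\varepsilon_t.$$
The noise is independent and standard Gaussian, and $g$ is a known 1-Lipschitz function with $g(0)=0$. For $(\mu,\theta)\in[1,2]\times[0,1]$, the loss is $\frac12\sum_t(x_t-x^*(\mu,\theta))^2$, where $x^*(\mu,0)=0$ and $x^*(\mu,\theta)\ge\theta/6$.

Let $\mathbb P_\theta$ be the law of the interaction when $\mu\sim\mathcal N(3/2,1/400)$. The event $G=\{\mu\in[1,2]\}$ has probability at least $0.99$. Let $R(\theta)$ be the expected loss under $\mathbb P_\theta$, given $G$.

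Let $t_0<\dots<t_{K-1}$ be the numbers $t_k=4^k\lceil T^{2/3}\rceil$ that are at most $T^{5/6}/4$. For large $T$, we have $K=\Theta(\log T)$, $K^2\le4^K\le T^{1/6}$ and $t_0\ge400$.

**Lemma C.1.** *Let $\sqrt T\le D\le T^{2/3}$ and $\theta_k=\sqrt{D/t_k}$, so that $2T^{-1/6}\le\theta_k\le1$. For large $T$, every policy satisfies*
$$\frac1K\sum_kR(\theta_k)\ge\frac D{5000}\qquad\text{or}\qquad R(0)\ge\frac{TK^2}{5000D}.$$

*Proof.* Suppose both inequalities fail. In particular, $R(0)\le T^{2/3}/5000$.

**Part 1: The policy detects $\theta_k$ by time $t_k$.** Let $E_k=\{x_{t_k}\ge\theta_k/12\}$.

Under $\theta_k$, on $G\cap E_k^c$, monotonicity makes the loss at least $t_k\theta_k^2/288=D/288$. Under $\theta=0$, on $G\cap E_k$, it makes the loss at least $(T/2)\theta_k^2/288\ge T^{2/3}/144$. Markov's inequality gives
$$\mathbb P_{\theta_k}(E_k^c)\le0.01+288R(\theta_k)/D,\qquad\mathbb P_0(E_k)\le0.04.\tag{10}$$

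**Part 2: Detection requires dispersion.** Write $g_t=g(x_t)$ and
$$W_t=\min_v\Big[400v^2+\sum_{s\le t}(g_s-v)^2\Big].$$
The minimizer is $v_t=\sum_{s\le t}g_s/(400+t)$, and
$$W_t-W_{t-1}=\frac{(g_t-v_{t-1})^2}{1+1/(399+t)}.$$

Condition on the policy's random seed and the past observations, but not on $\mu$. Under $\mathbb P_\theta$, the observation $Y_t$ is then Gaussian with variance $1+1/(399+t)$ and mean
$$\frac{600+\sum_{s<t}Y_s}{399+t}+\theta(g_t-v_{t-1}).$$
So the conditional KL divergence between $\mathbb P_0$ and $\mathbb P_\theta$ in round $t$ is $\frac{\theta^2}2(W_t-W_{t-1})$.

Let $\tau$ be the last $t\in\{0,\dots,t_k\}$ with $W_t\le\theta_k^{-2}$. This is a stopping time, because $W_t$ is nondecreasing and is known before $Y_t$ is observed. By the chain rule, the laws of the history up to $\tau$ under $\mathbb P_0$ and $\mathbb P_{\theta_k}$ have KL divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

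Apply this to the event $\{\tau=t_k\}\cap E_k^c$, and use (10):
$$\mathbb P_0(W_{t_k}\le t_k/D)\le0.55+288R(\theta_k)/D.$$
Let $Z$ count the indices $k$ with $W_{t_k}>t_k/D$. Then
$$\mathbb E_0[Z\mathbf 1_G]\ge K(0.44-288/5000)\ge K/3.\tag{11}$$

**Part 3: Dispersion at different scales adds up.** Put $\Delta_0=x_{t_0}$ and $\Delta_j=x_{t_j}-x_{t_{j-1}}$ for $j\ge1$. Add 400 fictitious rounds $s\le0$ with $x_s=0$. Choosing $v=g(x_{t_k})$ shows that $W_{t_k}\le\sum_{s\le t_k}(x_{t_k}-x_s)^2$.

By monotonicity, for $s\le t_k$,
$$0\le x_{t_k}-x_s\le\sum_{j\le k}\Delta_j\mathbf 1\{s\le t_j\}.$$
The triangle inequality in the Euclidean norm then gives
$$\sqrt{W_{t_k}/t_k}\le\sum_{j\le k}\Delta_j\sqrt{(400+t_j)/t_k}\le\sqrt2\sum_{j\le k}2^{j-k}\Delta_j.$$
Summing over $k$ yields $Z/\sqrt D\le2\sqrt2\,x_{t_{K-1}}$.

At least $T/2$ rounds follow round $t_{K-1}$. By (11) and Jensen's inequality,
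$$R(0)\ge\frac T4\cdot\frac{\mathbb E_0[Z^2\mathbf 1_G]}{8D}\ge\frac{TK^2}{288D}.$$
This contradicts our supposition. ∎

### C.2 Proof for Theorem 3

The cost $\mu+x^2/2-\theta x$ satisfies Assumption 1 for $\theta\in[0,1]$ and has minimizer $\theta$. Subtracting the known term $x^2/2$ from the observations gives the problem of Appendix C.1 with $g(x)=-x$.

For (a), take $D=K\sqrt T$. Draw the parameters of the groups independently. Each $\mu$ follows its Gaussian law conditioned on $G$. Each $\theta$ is zero with probability $1/2$, and is otherwise uniform on $\{\theta_k\}$.

All minimizers are at most $\sqrt K\,T^{-1/12}\le T^{-1/24}$, so the vector of minimizers belongs to $\mathcal C$. The regret is therefore the sum of the groups' losses. For each $i$, the decisions for group $i$ form a randomized one-group policy, since the other groups can be simulated independently of its parameters. By Lemma C.1, each group has expected loss at least $K\sqrt T/10000$. Summing over the groups proves (a).

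For (b), take $D=10000\lambda\sqrt T$, which is at most $T^{2/3}$ for large $T$. Every $\theta_k$ is at least $2T^{-1/6}$, so $R(\theta_k)\le D/10000$. The second alternative of Lemma C.1 must then hold, which proves (b). ∎

### C.3 Proof for Theorem 4

For the upper bounds, write $p=1-x/2$ and let $f(x)$ be the negative expected revenue. Then $f''=B/2\in[1/3,1]$, its stationary point lies in $[0,1]$, and the revenue noise is 1-sub-Gaussian. Theorem 2 and Lemma D.3 apply.

For the lower bound, write instead $x=1-p\in[0,1/2]$, and consider the mean demands
$$\tfrac23\big(\mu(1+x)+\theta x\big),\qquad(\mu,\theta)\in[1,2]\times[0,1].$$
They are linear in $p$, with $B=\frac23(\mu+\theta)\in[2/3,2]$. The optimum is $x^*=\theta/(2(\mu+\theta))\in[\theta/6,1/4]$, and the revenue lost at $x$ is $B(x-x^*)^2\ge\frac12(x-x^*)^2$.

Take $g(x)=x/(1+x)$ in Appendix C.1. A demand observation can be simulated as $\frac23(1+x_t)Y_t$ plus independent centered Gaussian noise of variance $1-\frac49(1+x_t)^2\ge0$. Every markdown policy thus gives a policy for that problem. Lemma C.1 with $D=K\sqrt T$ completes the proof. ∎

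## D Supporting Lemmas

**Lemma D.1 (Projection onto $\mathcal C$).**

*(a) The set $\mathcal C$ is convex and contains $0$. It is closed under $\vee$, under adding constants, and under applying one nondecreasing 1-Lipschitz function to all coordinates.*

*(b) Let $u=\Pi(b)$, $v\in\mathcal C$ and $z\in\mathbb R$, and let $\psi\ge0$ be nondecreasing. Then*
$$\sum_{i:\,u_i\le z}(b_i-u_i)\,\psi(v_i-u_i)\le0.$$

*(c) Let $e=(\Pi(b')-\Pi(b)-z)^+$ with $z\in\mathbb R$. Then $\|e\|^2\le\langle b'-b-z,e\rangle$, and hence*
$$\|e\|\le\|(b'-b-z)^+\mathbf 1\{e>0\}\|.$$
*In particular, $\Pi$ preserves order and maps $[0,1]^N$ into itself.*

*Proof.* Part (a) follows directly from the defining inequalities and $s_{ij}\ge0$.

Call $(i,j)$ *tight at $u$* if $u_j-u_i=s_{ij}$. Suppose $q_j\le q_i$ for every tight pair. Then $u+\epsilon q\in\mathcal C$ for small $\epsilon>0$, so $\langle b-u,q\rangle\le0$.

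A tight pair satisfies $u_j\ge u_i$ and $v_j-u_j\le v_i-u_i$. So we may take $q_i=\psi(v_i-u_i)\mathbf 1\{u_i\le z\}$, which proves (b).

For (c), let $v=\Pi(b')$. The same argument applies to the direction $e$ at $u$ and to the direction $-e$ at $v$. It gives $\langle b-u,e\rangle\le0\le\langle b'-v,e\rangle$. Therefore
$$\langle b'-b-z,e\rangle\ge\langle v-u-z,e\rangle=\|e\|^2.$$
The norm bound follows by the Cauchy–Schwarz inequality. Taking $z=0$ shows that $\Pi$ preserves order. It also fixes constant vectors, so it maps $[0,1]^N$ into itself. ∎

**Lemma D.2 (Sub-Gaussian excess).** *If $\xi$ is centered and sub-Gaussian with variance proxy $v$, then $\mathbb E[((\xi-w)^+)^2]\le2v\,e^{-w^2/(2v)}$ for all $w\ge0$.*

*Proof.* The left side equals $\int_0^\infty2t\,\mathbb P(\xi>w+t)\,dt$, which is at most $\int_0^\infty2t\,e^{-(w^2+t^2)/(2v)}\,dt$. ∎

**Lemma D.3 (Learning without monotonicity).** *Under Assumption 1, some policy with $x_t\in\mathcal C\cap[0,1]^N$ has regret $O(N\sqrt T/\alpha)$.*

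*Proof.* This is the standard Kiefer–Wolfowitz argument, included to cover the constraints and the boundary.

In iteration $k$, let $\delta_k=k^{-1/4}/2$, and play $(y_k-\delta_k)^+$ and $\min\{y_k+\delta_k,1\}$. Both points lie in $\mathcal C$ by Lemma D.1(a). Since $z-1\le f_i'(z)\le z$, smoothness shows that their total cost is at most $2f(y_k)+2N\delta_k^2$.

The difference quotients $\hat g_k$ estimate $\nabla f(y_k)$. In each coordinate, the bias is at most $\delta_k$ and the second moment is at most $1+2/\delta_k^2$. Let $y_{k+1}$ be the projection of $y_k-\frac2{\alpha k}\hat g_k$ onto $\mathcal C\cap[0,1]^N$, starting from $y_1=0$. With $V_k=\mathbb E\|y_k-x^*\|^2$, strong convexity gives
$$\mathbb Ef(y_k)-f(x^*)\le\frac{\alpha(k-1)}4V_k-\frac{\alpha k}4V_{k+1}+\frac{N(1+2/\delta_k^2)}{\alpha k}+\frac{N\delta_k^2}\alpha.$$
Summing over $k\le\lceil T/2\rceil$ proves the claim. ∎
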